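\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{result}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\overline{x}}

\begin{document}
\title{Pricing Competing Network Technologies:\\ A Caplin--Nalebuff Theorem for Concave Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless service providers (WSPs) compete for users who disagree about which network is best and who congest whichever one they join. General existence theorems for price equilibria cover each of these two features alone. We prove existence when both are present. Each WSP sells one plan, such as a bundle of a base and a supplementary technology, on its own networks. Users have quasilinear utilities and a common sensitivity to congestion. Their valuations are affine in a type of any dimension, whose density has a finite mean and satisfies the condition of Caplin and Nalebuff (e.g., it is log-concave). If congestion cost per user is concave and total congestion cost is convex, as with linear congestion, then a pure price equilibrium exists for any number of WSPs and any strength of congestion. The key step shows that the reciprocal of a WSP's demand remains convex in its price after users have reacted to congestion. Concavity is necessary: with congestion cost $(\text{load}/\text{capacity})^\alpha$, all such markets have an equilibrium if and only if $\alpha\le1$. With linear congestion, existence extends to capacity investment and to a band shared at a common coverage factor, but can fail when coverage factors on a shared band differ. Finally, for uniform valuations and linear congestion, we prove existence in the duopoly of Joe-Wong, Sen and Ha, where one WSP sells both the base technology and the bundle.
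\end{abstract}

\section{Introduction}\label{sec:intro}

The quality of a network service depends on its price. A wireless service provider (WSP) that cuts its price gains subscribers, slows its own network, and relieves the networks of its rivals. Users also differ in how they value speed, coverage and other attributes, and WSPs exploit these differences, for instance by bundling a cellular technology with WiFi or femtocells.

Joe-Wong, Sen and Ha \cite{jsh} combine the two effects in a model of base and supplementary technologies and solve it for a monopolist. Their Appendix D adds one competitor. This already produces sixteen orderings of the users' adoption thresholds, and the prices that the WSPs would choose are left open. Before asking what a supplementary technology is worth under competition, one must know that there are prices from which no WSP wishes to deviate.

Existing theory supplies such prices in two separate settings. Caplin and Nalebuff \cite{cn} allow multidimensional user heterogeneity but no congestion. The literature on congested markets \cite{ao,htw,jwv} allows congestion, but its general existence theorems assume that all users rank the providers alike. We join the two settings. Assuming throughout that users are equally sensitive to price and to congestion, we answer the following questions:
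\begin{itemize}
\item \emph{Can congestion destroy a price equilibrium?} Suppose that each WSP sells one plan on its own networks, and that user types satisfy the Caplin--Nalebuff condition and have a finite mean. We show that an equilibrium exists whenever congestion cost per user is concave and total congestion cost is convex (Theorems \ref{thm:demand} and \ref{thm:exist}). No symmetry is needed, and there is no bound on the number of WSPs, the dimension of types or the strength of congestion.
\item \emph{Is concavity needed?} Let all WSPs share one congestion function $c$, up to their capacities, with $xc'(x)$ positive and strictly increasing. Equilibria then exist in all such markets if and only if $c$ is concave (Theorem \ref{thm:sharp}).
\item \emph{What if WSPs offload onto the same band?} With linear congestion, existence persists if all plans have the same coverage factor (Result \ref{res:common}). It can fail otherwise, even with identical users (Result \ref{res:unequal}).
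\item \emph{Can WSPs also choose their capacities?} With linear congestion and convex deployment costs, the game in prices and capacities has an equilibrium (Prop. \ref{prop:capacity}).
\item \emph{Can a WSP sell the base technology alongside the bundle?} In the duopoly of \cite{jsh}, with uniform valuations and linear congestion, an equilibrium exists for all positive parameter values (Theorem \ref{thm:duopoly}).
\end{itemize}

The difficulty is that one WSP's price moves the congestion of every rival, and does so nonlinearly. The geometric inequality behind \cite{cn} controls demand only along straight lines. We combine it with the symmetry of the third derivatives of user surplus, and integrate along a path on which the rivals' terms have the right sign.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} gives the model. Section \ref{sec:behavior} studies how adoption responds to a price, and Section \ref{sec:compete} turns to competition. Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

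\section{Related Work}\label{sec:related}

\subsection{Technology Adoption and Offloading}

Our utility functions extend those of \cite{jsh} to many providers and multidimensional types. Ren, Park and van der Schaar \cite{ren} study subscription dynamics and competition with one-dimensional types. Nguyen et al. \cite{nguyen} study price competition in the presence of unlicensed spectrum, and Wang and Berry \cite{wang} let providers bundle licensed and unlicensed service.

The users' equilibrium at \emph{given} prices is well understood. Its uniqueness follows from the classical monotonicity argument for traffic equilibria \cite{bmw}; see \cite{su,bhatt} for recent treatments with heterogeneous users. Our subject is the providers' equilibrium.

\subsection{Price Competition}

Caplin and Nalebuff \cite{cn} use Borell's inequality \cite{borell} to show that, without congestion, the reciprocal of each firm's demand is convex in its price. Profits are then quasiconcave and an equilibrium exists. We keep their condition on the density and this last step. Our contribution is that the convexity survives congestion.

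For users who rank providers alike, Acemoglu and Ozdaglar \cite{ao} prove existence with linear congestion and give a convex congestion function for which it fails. Hayrapetyan, Tardos and Wexler \cite{htw} treat linear congestion with concave elastic demand. Johari, Weintraub and Van Roy \cite{jwv} add investment, under concavity assumptions; see also \cite{harks}. Theorem \ref{thm:sharp} turns the kind of failure found in \cite{ao} into a characterization.

Models with both congestion and heterogeneity have mostly been solved in special cases. Examples are the Hotelling duopoly of \cite{grilo} and the duopolies of \cite{luski,gibbens}. In the latter, users differ in their sensitivity to congestion, which we do not allow. In \cite{allon}, firms commit to service levels, so that one firm's price does not change the congestion of another. We know of no earlier existence theorem for congested services under the general distributional condition of \cite{cn}.

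\section{Competitive Adoption Model}\label{sec:model}

\subsection{User Adoption Decisions}

A unit mass of users chooses among options $0,1,\ldots,n$. Option $0$ is free and usually represents non-adoption. Every other option either is a plan sold by a separate WSP, or has a fixed price, as public WiFi does. If a fraction $x_k$ of the users adopts option $k$, a user of type $\theta\in\R^d$ obtains from it the utility
\begin{equation}\label{eq:utility}
U_k=v_k(\theta)-c_k(x_k)-p_k,\qquad v_k(\theta)=\theta\cdot q_k+\beta_k .
\end{equation}
Here $q_k\in\R^d$ lists the option's qualities, $\beta_k$ is a constant, and $p_k$ is its access price, with $p_0=0$. The price $p_k=\infty$ withdraws the option. The congestion cost $c_k:[0,1]\to[0,\infty)$ is continuous and nondecreasing. We call $u_k=p_k+c_k(x_k)$ the \emph{full price}. We make three assumptions.
\begin{itemize}
\item[A1.] The type $\theta$ has a finite mean and a density $f$ such that $f^{-1/(d+1)}:\R^d\to(0,\infty]$ is convex.
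\item[A2.] Every $c_k$ is concave. For plans sold by WSPs, the total congestion cost $xc_k(x)$ is convex.
\item[A3.] If $q_j=q_k$ and $j\ne k$, then $c_j$ or $c_k$ is strictly increasing.
\end{itemize}

The condition on $f$ in A1 is that of \cite{cn}. Every log-concave density satisfies A1. This includes the uniform and beta distributions used in \cite{jsh}, as well as logit and probit demand. A2 holds for $c_k(x)=\gamma_kx^{\alpha}$ with $\gamma_k\ge0$ and $0<\alpha\le1$, the linear and power-law forms considered in \cite{jsh}. A3 only excludes ties that congestion cannot break.

A plan may be a bundle that offloads a fraction $\eta$ of its traffic, the coverage factor, from a base network $B$ to a supplementary network $S$. Its quality is then $(1-\eta)q^B+\eta q^S$, and its congestion cost is
\[
c_k(x)=(1-\eta)\,c^B\big((1-\eta)x\big)+\eta\,c^S(\eta x).
\]
This function satisfies A2 whenever $c^B$ and $c^S$ do. Each WSP may have its own coverage factor.

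\subsection{Uniqueness and Continuity}

A share vector $x$ is an \emph{adoption equilibrium} if it results from assigning every user to an option that maximizes (\ref{eq:utility}), with indifferent users split as needed. These are the rest points of the adoption dynamics in \cite{jsh}. The following facts are standard.

\begin{proposition}\label{prop:unique}
Under A1 and A3, each $p\in(-\infty,\infty]^n$ has exactly one adoption equilibrium $\xb(p)$. Consider any sequence of markets whose valuation vectors converge in law to $v(\theta)$, whose congestion costs converge uniformly to the $c_k$, and whose prices converge to $p$. Their adoption equilibria converge to $\xb(p)$.
\end{proposition}

\section{Adoption Behavior under Price Changes}\label{sec:behavior}

We now fix all prices except that of WSP $i$. By Prop. \ref{prop:unique}, we may work with smooth approximations of the market, which are constructed in the Appendix.

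Let $D_k(u)$ be the fraction of users who choose option $k$ when the full prices are frozen at $u\in\R^{n+1}$. In a smooth market, $D_k$ is positive and $1/D_k$ is convex. Moreover $D=-\nabla W$, where $W$ is the users' expected surplus \cite{mcfadden}. The matrix $L=\nabla^2W(u)$ is symmetric. Its off-diagonal entries are nonpositive because the options are substitutes, and its rows sum to zero because only price differences matter. For a direction $\zeta\in\R^{n+1}$, put
\[
H_k(\zeta)=\zeta^{\top}\nabla^2D_k(u)\,\zeta,\qquad Q(\zeta)=\sum_k\zeta_kH_k(\zeta).
\]
Convexity of $1/D_k$ says that
\begin{equation}\label{eq:cn}
H_k(\zeta)\le 2\,(L\zeta)_k^2/D_k(u).
\end{equation}

Let $x'$ and $\xi$ be the derivatives of the equilibrium shares and full prices with respect to $p_i$. We show in the Appendix that
\begin{equation}\label{eq:second}
x_i''=Q(\xi)+\sum_kc_k''(x_k)\,(x_k')^3 .
\end{equation}
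Without congestion, $\xi$ is the $i$th unit vector, and (\ref{eq:cn}) gives the bound $x_i''\le2(x_i')^2/x_i$ of \cite{cn}. With congestion, applying (\ref{eq:cn}) term by term leaves an extra $2\xi_k(x_k')^2/x_k$ for every rival. These terms have the wrong sign and can be very large when a rival is small. Our key inequality removes them.

\begin{proposition}\label{prop:key}
In a smooth market, let $\xi$ satisfy $0\le\xi_k\le\xi_i$ and $(L\xi)_k\le0$ for all $k\ne i$. Then
\[
Q(\xi)\le 2\,\xi_i\,(L\xi)_i^2/D_i(u).
\]
\end{proposition}

The hypothesis says that all full prices rise, that of option $i$ most, and that no other option loses users. The proof builds up $\xi$ from zero. As coordinate $i$ grows, each other coordinate grows just enough to keep that option's share constant to first order, and stops when it reaches its final value. While it grows, the right side of (\ref{eq:cn}) vanishes for that option. Together with (\ref{eq:second}), this gives:

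\begin{theorem}\label{thm:demand}
Assume A1--A3. For every WSP $i$ and all prices of the other options, $1/\xb_i$ is a convex function of $p_i\in\R$, with the convention $1/0=\infty$.
\end{theorem}

\section{Revenue and Profit Competition}\label{sec:compete}

\subsection{Revenue Maximization}

Each WSP $i$ chooses $p_i\in[0,\infty]$ to maximize its revenue $p_i\xb_i(p)$, which is zero at $p_i=\infty$. A constant cost per subscriber, net of any offloading savings, is included by reading $p_i$ as the margin and adjusting $\beta_i$. A \emph{price equilibrium} is a pure Nash equilibrium of this game. Our main result is:

\begin{theorem}\label{thm:exist}
Every market satisfying A1--A3 has a price equilibrium.
\end{theorem}

With $c_k=0$ for all $k$, this is the theorem of \cite{cn} for quasilinear utilities and an outside option. With $d=1$ and linear congestion, it covers the model of \cite{jsh} with any number of WSPs, each selling either a base plan or a bundle, for all coverage factors.

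\subsection{Effect of the Congestion Function}

One might hope that a little convexity is harmless. The next theorem shows that it is not.

\begin{theorem}\label{thm:sharp}
Let $c:[0,\infty)\to[0,\infty)$ be continuous, with $c(0)=0$. Suppose that it is continuously differentiable on $(0,\infty)$, with $xc'(x)$ positive and strictly increasing. Consider the markets satisfying A1 in which option $0$ is uncongested and every other option is a WSP's plan with $c_k(x)=c(x/\kappa_k)$, for some capacity $\kappa_k>0$. All these markets have a price equilibrium if and only if $c$ is concave. If $c$ is not concave, existence fails for two WSPs and a uniform one-dimensional type.
\end{theorem}

For $c(x)=x^\alpha$, linear congestion is therefore the exact boundary of general existence.

\subsection{Sharing the Supplementary Technology}

Supplementary technologies often use unlicensed spectrum, on which different WSPs' users congest one another.

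\begin{result}\label{res:common}
\emph{A band shared at a common coverage factor preserves existence.}

Assume A1--A3. Suppose that options $1,\ldots,n$ also place the same fraction $\eta$ of their traffic on one band, so that each bears the additional cost $\eta g\big(\eta(x_1+\cdots+x_n)\big)$. If $g$ is continuous, nondecreasing and convex (e.g., linear), a price equilibrium exists.
\end{result}

\begin{result}\label{res:unequal}
\emph{Unequal coverage factors on a shared band can destroy existence.}

Let all users value three options equally. Option $0$ is free and uses only a shared band. WSP 1 sells a base plan with congestion cost $x_1$. WSP 2 sells a bundle that puts half of its traffic on an uncongested base network and half on the shared band. If the band's congestion cost at load $y$ is $4y$, there is no price equilibrium.
\end{result}

In this example, a higher price at WSP 1 sends users to WSP 2, whose offloaded traffic drives users away from option $0$. Thus another option \emph{loses} users when a price rises, which the hypothesis of Prop. \ref{prop:key} forbids.

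\subsection{Optimizing Capacity}

We next include deployment costs, with investment and prices chosen simultaneously as in \cite{jwv}.

\begin{proposition}\label{prop:capacity}
Assume A1--A3, and let each WSP $i$ have congestion cost $c_i(x)=x/\kappa_i$. Suppose that it chooses, along with its price, a capacity $\kappa_i$ from a compact interval in $(0,\infty)$, at a continuous convex cost $I_i(\kappa_i)$. The game with profits $p_i\xb_i-I_i(\kappa_i)$ has a pure Nash equilibrium.
\end{proposition}

\subsection{Offering the Base Technology and the Bundle}

We finally consider the market in Appendix D of \cite{jsh}. Types are uniform on $[0,1]$, non-adoption has utility zero, and plan $k$ is worth $\theta q_k$. The first WSP sells a base plan (plan 1) and a bundle (plan 2), and maximizes their total revenue. The second WSP sells plan 3. With base load $y=x_1+(1-\eta)x_2$, the three congestion costs are
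\begin{equation}\label{eq:duocost}
\gamma_1y,\qquad(1-\eta)\gamma_1y+\eta^2\gamma_2x_2,\qquad\gamma_3x_3 .
\end{equation}
Theorem \ref{thm:exist} does not apply, since plans 1 and 2 share both an owner and a network. Users who leave plan 3 for the bundle may crowd out the base plan, much as in Result \ref{res:unequal}. The first WSP's optimal pricing limits this effect, however.

\begin{theorem}\label{thm:duopoly}
For all $q_1,q_2,q_3>0$, $\gamma_1,\gamma_2,\gamma_3>0$ and $\eta\in(0,1]$, this duopoly has a price equilibrium, in which an unused plan may be withdrawn.
\end{theorem}

The proof is constructive. It finds the equilibrium at the first crossing of two piecewise linear functions of one variable, without enumerating threshold orderings.

\section{Conclusion}\label{sec:conclusion}

We have shown that the Caplin--Nalebuff condition guarantees a price equilibrium among single-plan WSPs with separate networks, provided that congestion cost is concave per user and convex in total. The concavity condition is sharp, and the sharing of networks matters.

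Several questions remain. We do not prove that the price equilibrium is unique, and we do not treat users who differ in their sensitivity to congestion. For WSPs with several plans we settle only the duopoly of Theorem \ref{thm:duopoly}. Strictly convex congestion on a WSP's own network, such as the queueing model in Appendix B of \cite{jsh}, lies outside Theorem \ref{thm:exist}. Theorem \ref{thm:sharp} suggests that an existence result for it must restrict the asymmetry between WSPs or require enough differentiation between their plans.

\appendices
\section{Proofs}

\subsection{Smooth Markets}

We use the following case of Borell's inequality \cite{borell}. Let a probability measure $\mu$ on $\R^N$ have a density whose $-1/(N+1)$ power is convex. Then, for convex sets $A,A'$ of positive measure and $\lambda\in[0,1]$,
\[
\frac1{\mu\big((1-\lambda)A+\lambda A'\big)}\le\frac{1-\lambda}{\mu(A)}+\frac{\lambda}{\mu(A')} .
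\]

Fix $\delta\in(0,1)$. Let $N=d+n+1$ and $V=\max\{f^{-1/(d+1)},\delta\}$. Give $(\theta,\varepsilon)\in\R^d\times\R^{n+1}$ a density proportional to
\[
\big(V(\theta)^2+|\varepsilon|^2/\delta^2\big)^{-(N+1)/2},
\]
and let the valuations be $v_k(\theta)+\varepsilon_k$. Since $V$ is positive and convex, $(V^2+|\varepsilon|^2/\delta^2)^{1/2}$ is convex, and Borell's inequality applies.

The marginal density of $\theta$ is proportional to $V^{-(d+1)}$, which increases to $f$ as $\delta\to0$. Given $\theta$, we have $\varepsilon=\delta V(\theta)Z$, where $Z$ has a density proportional to $(1+|z|^2)^{-(N+1)/2}$. Hence the valuations converge in law to the original ones. The density of $Z$ is positive and smooth with integrable derivatives, and $\delta V\ge\delta^2$. Thus each $D_k$ is positive and smooth. The set of $(\theta,\varepsilon,u)$ at which option $k$ is best is convex, so Borell's inequality makes $1/D_k$ convex. Differentiating under the expectation gives $D=-\nabla W$ for
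\[
W(u)=\mathbb{E}\big[\max_k(v_k+\varepsilon_k-u_k)-\max_k(v_k+\varepsilon_k)\big].
\]

Finally, replace $c_k(x)$ by $\delta x+\mathbb{E}\,c_k(\tau x)$, where $\tau$ has a smooth density with compact support in $(1-\delta,1)$. This function is smooth on $(0,1)$, has a positive derivative, inherits A2, and converges uniformly to $c_k$. We call the outcome a smooth market.

\subsection{Proposition \ref{prop:unique}}

Take a sequence of markets as in the statement, each with an adoption equilibrium. The joint laws of a random user's valuations and choice are tight. By Skorokhod's theorem, any subsequence has a further subsequence along which they can be taken to converge almost surely. The shares and full prices then converge, and the inequalities expressing that each choice is optimal pass to the limit. So every limit point of the shares is an adoption equilibrium at $p$.

In a smooth market with finite prices, Brouwer's theorem gives a solution of $x=D(p+c(x))$. Existence in general follows by taking limits.

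For uniqueness, let $x,\tilde x$ be equilibria with full prices $u,\tilde u$, and ignore withdrawn options. If a user chooses $j$ in the first and $l$ in the second, adding her two optimality conditions gives $u_j-\tilde u_j\le u_l-\tilde u_l$. Averaging over users,
\begin{equation}\label{eq:mono}
(u-\tilde u)\cdot(x-\tilde x)\le0 .
\end{equation}
Each term $(c_k(x_k)-c_k(\tilde x_k))(x_k-\tilde x_k)$ is nonnegative. Hence $u=\tilde u$, and $x_k=\tilde x_k$ whenever $c_k$ is strictly increasing. Group together the options whose affine functions $v_k-u_k$ coincide. Ties between groups have probability zero, so $u$ determines each group's total share. By A3, at most one member of a group has a congestion cost that is not strictly increasing. Thus $x=\tilde x$, and the convergence claim follows from the first paragraph. \hfill\IEEEQED

\subsection{Proposition \ref{prop:key}}

The cubic form $Q$ is $-\nabla^3W(u)[\zeta,\zeta,\zeta]$. By the symmetry of third derivatives,
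\begin{equation}\label{eq:gradQ}
\partial Q/\partial\zeta_k=3H_k(\zeta).
\end{equation}

For $s\in[0,1]$, let $Z_s$ be the set of vectors $\zeta$ with $\zeta_i=s\xi_i$ and
\[
\zeta_k\le\min\{\xi_k,s\xi_i\},\quad(L\zeta)_k\le0\qquad\text{for all }k\ne i .
\]
This set is closed, is bounded above, and contains $s\xi$. It is also closed under coordinatewise maxima, because the off-diagonal entries of $L$ are nonpositive. It therefore has a greatest element $\zeta(s)$, namely the maximizer of $\sum_k\zeta_k$. (This is the standard construction for such matrices \cite{cottle}.) We need three properties.

\emph{(a) The path $\zeta(s)$ is nondecreasing and Lipschitz, with $\zeta(0)=0$ and $\zeta(1)=\xi$.} The endpoints follow from $s\xi_k\le\zeta_k(s)\le\min\{\xi_k,s\xi_i\}$. For $s<t$, raising the $i$th coordinate of $\zeta(s)$ to $t\xi_i$ gives an element of $Z_t$, so $\zeta(s)\le\zeta(t)$. Also $(1-\lambda)\zeta(s)+\lambda\zeta(t)$ lies in $Z_{(1-\lambda)s+\lambda t}$, so each $\zeta_k$ is concave. A nondecreasing concave function between $0$ and $s\xi_i$ is Lipschitz.

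\emph{(b) If $k\ne i$ and $\zeta_k(s)<\xi_k$, then $(L\zeta(s))_k=0$.} Since the rows of $L$ sum to zero,
\begin{equation}\label{eq:lap}
(L\zeta)_k=\sum_{l\ne k}|L_{kl}|\,(\zeta_k-\zeta_l).
\end{equation}
If this were negative, $\zeta_k(s)$ would not be a largest coordinate, so $\zeta_k(s)<s\xi_i$. We could then raise $\zeta_k(s)$ slightly without leaving $Z_s$, a contradiction.

\emph{(c) We have $0\le(L\zeta(s))_i\le s(L\xi)_i$.} The entries of $L\zeta(s)$ sum to zero and all the others are nonpositive, which gives the first inequality. The second holds because $\zeta(s)\ge s\xi$, with equality in coordinate $i$.

Now let $k\ne i$, and let $s$ be a point at which the path is differentiable. If $\zeta_k(s)=\xi_k$, then $\dot\zeta_k(s)=0$. Otherwise (b) and (\ref{eq:cn}) give $H_k(\zeta(s))\le0$. In both cases $H_k(\zeta(s))\dot\zeta_k(s)\le0$. By (\ref{eq:gradQ}), (\ref{eq:cn}) and (c),
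\begin{align*}
Q(\xi)&=3\int_0^1\sum_kH_k(\zeta(s))\,\dot\zeta_k(s)\,ds\le3\xi_i\int_0^1H_i(\zeta(s))\,ds\\
&\le3\xi_i\int_0^1\frac{2s^2(L\xi)_i^2}{D_i(u)}\,ds=\frac{2\xi_i(L\xi)_i^2}{D_i(u)} .
\end{align*}
\hfill\IEEEQED

\subsection{Theorem \ref{thm:demand}}

Convexity is preserved by pointwise limits. By Prop. \ref{prop:unique}, we may thus assume that the market is smooth and all prices are finite. All shares then lie in $(0,1)$.

Let $\Gamma$ be the diagonal matrix with entries $\gamma_k=c_k'(x_k)>0$, and let $e_i$ be the $i$th unit vector. The matrix $I+\Gamma L$ is strictly diagonally dominant. By the implicit function theorem, the solution of $u=p+c(D(u))$ is smooth in $p_i$, and
\begin{equation}\label{eq:first}
x'=-L\xi,\qquad\xi=e_i+\Gamma x',\qquad(I+\Gamma L)\xi=e_i .
\end{equation}

At a smallest coordinate $k$ of $\xi$, (\ref{eq:lap}) gives $(L\xi)_k\le0$, so $\xi_k\ge(e_i)_k\ge0$. Thus $\xi\ge0$. At a largest coordinate we similarly get $\xi_k\le(e_i)_k$. As $\xi\ne0$, that coordinate is $i$. For $k\ne i$ we have $x_k'=\xi_k/\gamma_k\ge0$, and so $x_i'\le0$. Hence $\xi$ satisfies the hypotheses of Prop. \ref{prop:key}.

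Differentiate once more, and write $r_k=c_k''(x_k)(x_k')^2$. Then $x''=H(\xi)-Lu''$ and $u''=\Gamma x''+r$, so
\[
(I+L\Gamma)x''=H(\xi)-Lr .
\]
By (\ref{eq:first}) and symmetry, $\xi^{\top}(I+L\Gamma)=e_i^{\top}$ and $-\xi^{\top}L=(x')^{\top}$. Multiplying on the left by $\xi^{\top}$ therefore gives (\ref{eq:second}).

The terms of the sum in (\ref{eq:second}) with $k\ne i$ are nonpositive, since $c_k''\le0\le x_k'$. Using Prop. \ref{prop:key} and $\xi_i=1+c_i'(x_i)x_i'$, we obtain
\[
x_i''\le\frac{2(x_i')^2}{x_i}+\frac{(x_i')^3}{x_i}\big(2c_i'(x_i)+x_ic_i''(x_i)\big).
\]
The last factor is the second derivative of $xc_i(x)$ and is nonnegative, while $x_i'\le0$. Thus $x_ix_i''\le2(x_i')^2$, which is $(1/x_i)''\ge0$. \hfill\IEEEQED

\subsection{Theorem \ref{thm:exist}}

By Prop. \ref{prop:unique}, $\xb$ is continuous in the prices. Moreover
\[
\xb_i(p)\le\Pr\big[v_i(\theta)-v_0(\theta)\ge p_i-c_0(1)\big].
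\]
Since $\theta$ has a finite mean, $p_i\xb_i(p)\to0$ as $p_i\to\infty$, uniformly in the other prices. Revenues are therefore continuous on the compact product of the strategy sets $[0,\infty]$.

For $a>0$, the prices with revenue at least $a$ are the finite $p_i$ with $a/\xb_i-p_i\le0$. By Theorem \ref{thm:demand}, they form an interval. Identify $[0,\infty]$ with $[0,1]$ by an increasing homeomorphism. We then have a game with compact convex strategy sets and continuous payoffs, each quasiconcave in the player's own strategy. Such a game has a pure Nash equilibrium \cite{debreu}. \hfill\IEEEQED

\subsection{Theorem \ref{thm:sharp}}

The function $c$ is strictly increasing, and $xc(x)$ is convex because its derivative $c+xc'$ increases. If $c$ is concave, Theorem \ref{thm:exist} applies. Suppose that it is not.

\emph{The market.} As $\kappa\to0$, $(1-\kappa z)c(z)$ converges pointwise to $c(z)$. We can therefore fix $\kappa$ such that, with $C(x)=c(x/\kappa)$, the function $h(x)=(1-x)C(x)$ is not concave on $[0,1]$. Its concave envelope supplies points $a<b$ and a line of slope $\lambda$ that lies above $h$, touches it at $a$ and $b$, and is strictly above it in between. Consequently, if $x$ maximizes $h(x)-\sigma x$ on $[0,1]$, then
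\begin{equation}\label{eq:jump}
(x\le a\text{ and }\sigma\ge\lambda)\quad\text{or}\quad(x\ge b\text{ and }\sigma\le\lambda).
\end{equation}
Let $\phi(x)=xC'(x)$, with $\phi(0)=0$. Choose $\omega$ such that
\[
\phi(a)<\lambda-\omega<\phi(b),
\]
and put $E=C(1)+|\omega|+1$. Take $\theta$ uniform on $[0,1]$, with $v_0=0$, $v_2=\theta+7E$ and $v_1=v_2+\omega$. Let $c_2=C$ and, for now, $c_1=0$. Then A1 and A3 hold. Suppose that $(p_1,p_2)$ is a price equilibrium, with revenues $R_1,R_2$.

\emph{All users subscribe.} Let $P_j=\min\{p_j,7E\}$, and let $l$ be the rival of $j$. WSP $j$ would win all users at the price $P_l-E$, so $R_j\ge P_l-E$. A WSP with subscribers charges at most $8E$, so $R_j\le x_j(P_j+E)$. Adding over $j$ gives $P_1+P_2-2E\le\max_jP_j+E$. Thus $P_j\le3E$ for some $j$. For this WSP $R_j\le4E$, whence $P_l\le5E$. Both prices are therefore at most $5E$. All users subscribe, and they still do after any unilateral deviation.

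\emph{The contradiction.} Let $x=x_2$ and $\sigma=p_2+\omega$. WSP 1 can induce any share $y\in[0,1]$ for WSP 2 by charging $\sigma+C(y)$, and earns
\[
(1-y)(\sigma+C(y))=h(y)-\sigma y+\sigma .
\]
(A negative price earns at most $0\le R_1$, so allowing it is harmless.) No other price inducing $y$ earns more. Hence $x$ maximizes this expression and satisfies (\ref{eq:jump}), and $p_1=\sigma+C(x)$ if $x<1$. In the same way, $x$ maximizes $y(p_1-\omega-C(y))$, and $p_2=p_1-\omega-C(x)$ if $x>0$. The two price equations coincide, so they hold in all cases.

WSP 2's first-order conditions now give $p_2\le\phi(x)$ if $x<1$, and $p_2\ge\phi(x)$ if $x>0$. If $x\le a$, then $\sigma\le\phi(a)+\omega<\lambda$. If $x\ge b$, then $\sigma\ge\phi(b)+\omega>\lambda$. Both contradict (\ref{eq:jump}).

\emph{Finite capacity.} Finally, let $c_1(x)=c(x/\kappa_1)$, which tends uniformly to $0$ as $\kappa_1\to\infty$. Valuations are bounded, so by Prop. \ref{prop:unique} the revenues converge uniformly on $[0,\infty]^2$. A limit point of price equilibria would be a price equilibrium of the market above. Hence there is none for large $\kappa_1$. \hfill\IEEEQED

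\subsection{Result \ref{res:common}}

Adding the same amount to the cost of every option changes no choice. The market is therefore equivalent to one without the band, in which $c_0(x_0)$ is increased by $\eta g(\eta)-\eta g\big(\eta(1-x_0)\big)$. This term is continuous, nonnegative, nondecreasing and concave in $x_0$. Theorem \ref{thm:exist} applies. \hfill\IEEEQED

\subsection{Result \ref{res:unequal}}

With $Y=2x_0+x_2$, the full prices are
\[
u_0=2Y,\qquad u_1=p_1+x_1,\qquad u_2=p_2+Y .
\]
The adoption equilibrium minimizes $p\cdot x+(x_1^2+Y^2)/2$ over the simplex. This function is strictly convex there, so the equilibrium is unique and continuous in $p$.

If plan 1 is withdrawn, the lowest full price is positive. If plan 2 is withdrawn, then $x_0>0$ and the lowest full price is $2Y>Y$. Each WSP thus attracts users at a small positive price. In a price equilibrium, $p_1,p_2,x_1,x_2$ are therefore positive and finite. There are three cases.

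If $x_0>0$, all three full prices are equal, and nearby
\[
x_1=2p_2-p_1,\quad x_2=2+2p_1-5p_2,\quad x_0=3p_2-p_1-1 .
\]
The first-order conditions give $p_1=p_2=1/4$. Then $x_0=-1/2$, a contradiction.

If $u_0>u_2$, then nearby $x_1=(1+p_2-p_1)/2=1-x_2$. The first-order conditions give $p_1=p_2=1$. Then $u_0=1<3/2=u_2$, a contradiction.

If $x_0=0$ and $u_0=u_2$, the first formulas hold when $p_1$ falls slightly, and the second when it rises. Optimality for WSP 1 requires $x_1-p_1/2\le0\le x_1-p_1$, which is impossible for $p_1>0$. \hfill\IEEEQED

\subsection{Proposition \ref{prop:capacity}}

To each profile of prices and capacities, associate two sets for each WSP $i$. The first contains its revenue-maximizing prices at the current capacities. The second contains the minimizers of $x_i^2/\kappa+I_i(\kappa)$, with $x_i$ held at its current value. By Prop. \ref{prop:unique} and the proof of Theorem \ref{thm:exist}, these sets are nonempty intervals and have closed graphs. Kakutani's theorem gives a fixed point. We show that no WSP $i$ can gain there by changing both variables.

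Fix the rivals' strategies. Call $(u,y)$ attainable if some real price gives WSP $i$ full price $u$ and share $y$. This does not depend on its capacity $\kappa$, since the price $u-y/\kappa$ produces the same outcome. The attainable shares, together with $0$, form an interval. On it, let $G(y)$ be the supremum of $uy$ over attainable $(u,y)$, with $G(0)=0$.

We claim that $G$ is concave. Take attainable pairs $(u,y)$ and $(\tilde u,\tilde y)$ with $y,\tilde y>0$. Let $p,\tilde p$ be the corresponding prices at an arbitrary capacity $K>0$, and let $y_\lambda=(1-\lambda)y+\lambda\tilde y$. By Theorem \ref{thm:demand}, the price $\big((1-\lambda)yp+\lambda\tilde y\tilde p\big)/y_\lambda$ attracts a share of at least $y_\lambda$. Raising it until the share equals $y_\lambda$ shows that $G(y_\lambda)\ge(1-\lambda)yp+\lambda\tilde y\tilde p$. Similarly, raising $\tilde p$ shows that $G(\lambda\tilde y)\ge\lambda\tilde y\tilde p$. Letting $K\to\infty$ proves the claim.

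A strategy with share $y$ and capacity $\kappa$ earns at most
\[
\Pi(y,\kappa)=G(y)-y^2/\kappa-I_i(\kappa),
\]
which is jointly concave. At the fixed point, WSP $i$ earns $\Pi(x_i,\kappa_i)$, and $(x_i,\kappa_i)$ maximizes $\Pi$ in each variable separately. The only term containing both variables is differentiable. Every directional derivative of $\Pi$ at this point is thus the sum of two nonpositive coordinate derivatives, and the point is a global maximum. \hfill\IEEEQED

\subsection{Theorem \ref{thm:duopoly}}

\emph{Adoption.} Write the costs (\ref{eq:duocost}) as $\Gamma x$, with $x\in\R^3$. The matrix $\Gamma$ is positive definite, so (\ref{eq:mono}) shows that adoption equilibria are unique. Let $M_{jk}=\min\{q_j,q_k\}+\Gamma_{jk}$, which also defines a positive definite matrix. For nonnegative prices, the adoption equilibrium is the solution of
\begin{equation}\label{eq:qp}
\max_{x\ge0}\ \sum_k(q_k-p_k)x_k-\tfrac12x^{\top}Mx .
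\end{equation}
To see this, let $x$ be that solution, and define the convex function $\psi(r)=r-\sum_k\min\{r,q_k\}x_k$ for $r\ge0$. The optimality conditions say that $u_j\ge\psi(q_j)$, with equality if $x_j>0$. For the used plan of lowest quality, they give $\sum_kx_k\le1$. The types that maximize $\theta r-\psi(r)$ at $r=q_j$ form an interval whose length is the total share of plans with that quality. The remaining types choose $r=0$. So $x$ is an adoption equilibrium.

Choose the monetary unit so that $M_{33}=1$; then $q_3<1$. Let $B$ be the upper left $2\times2$ block of $M$, and put $q=(q_1,q_2)$ and $b=(M_{13},M_{23})$. Then $b_j=\min\{q_j,q_3\}>0$, and $B-bb^{\top}$ is positive definite.

\emph{A path of candidates.} For $t\in\R$, let $X(t)$ maximize $(q-tb)\cdot X-X^{\top}BX$ over $X\in\R^2_+$. Define
\[
z(t)=b\cdot X(t),\quad w(t)=t+z(t),\quad\pi(t)=q_3-w(t)-z(t).
\]
These functions are continuous and piecewise linear. On a piece where $X$ has support $J$,
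\[
\pi'=-s,\qquad w'=(1+s)/2,\qquad s=1-b_J^{\top}B_{JJ}^{-1}b_J\in(0,1].
\]
Enlarging $J$ can only decrease $s$. We take $s(t)$ to be right-continuous.

For each $J\subseteq\{1,2\}$, consider the vectors $q-tb$ for which $X$ vanishes outside $J$ and the first-order conditions hold with equality on $J$. They are the points of the line $q-tb$ in a closed convex cone. The two singleton cones meet only at the origin. The cone of $J=\emptyset$ is the negative quadrant, which the line never leaves once it has entered. Hence $s$ can drop only when the line passes from a singleton cone into that of $\{1,2\}$, and this happens at most once. So either $s$ is nondecreasing, or it has a single drop at some $t_1$. In the latter case, one fixed plan is used on $(-\infty,t_1)$, and $s$ equals a constant $s_1$ there.

Let $t_0$ be the zero of $w$, so that $t_0=-z(t_0)$. We claim that $\pi(t_0)>0$. This is clear if $X(t_0)=0$. Otherwise, the used plan $j$ of lowest quality satisfies, at $t_0$,
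\[
2q_j(X_1+X_2)\le2(BX)_j=q_j+zb_j\le q_j(1+z).
\]
As $z\le q_3(X_1+X_2)$, we get $z\le q_3/(2-q_3)<q_3$, proving the claim.

Let $t^*$ be the least $t\ge t_0$ with $\pi(t)\le s(t)w(t)$. It exists because $\pi\to-\infty$, and it exceeds $t_0$. Write $X,z,w,\pi$ for the values at $t^*$. Then
\begin{equation}\label{eq:foc}
0<s(t^*-)\,w\le\pi\le s(t^*)\,w ,
\end{equation}
and in particular $t^*\ne t_1$. We propose the prices
\[
(p_1,p_2)=\tfrac12\big(q-(w+z)b\big),\qquad p_3=\pi .
\]
They are nonnegative, since $w+z=q_3-\pi<1$ and $b\le q$. If $t^*<t_1$, we also withdraw the unused plan. The optimality conditions of (\ref{eq:qp}) show that the resulting shares are $(X,w)$.

\emph{The first WSP.} Suppose that a deviation yields shares $(\tilde X,\tilde w)$. By (\ref{eq:qp}), $\tilde w\ge w+z-b\cdot\tilde X$. The revenue $(q-B\tilde X-b\tilde w)\cdot\tilde X$ is therefore at most
\[
\big(q-(w+z)b\big)\cdot\tilde X-\tilde X^{\top}(B-bb^{\top})\tilde X ,
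\]
with equality at the proposed prices. This function is concave, and its gradient at $X$ is $q-t^*b-2BX$. By the definition of $X(t^*)$, it is maximized over $\R_+^2$ at $X$. So the first WSP cannot gain.

\emph{The second WSP.} Suppose that a deviation gives it a positive share $w-\sigma/2$. Substituting into (\ref{eq:qp}) shows that the first WSP's shares become $X(t^*-\sigma)$, where $X(\cdot)$ is computed over the plans on offer. The deviating price is then $\pi+S(\sigma)/2$, where $S(\sigma)=\pi(t^*-\sigma)-\pi$. Twice the gain in revenue is
\[
F(\sigma)=S(\sigma)\,(w-\sigma/2)-\sigma\pi .
\]
As a function of the share, the price has slope $-s(t^*-\sigma)$. Revenue is thus concave in the share on any range where $s$ is nondecreasing, and (\ref{eq:foc}) is its first-order condition. This settles the case in which $s$ has no drop. It also settles $t^*<t_1$: with one plan withdrawn, $s$ equals $s_1$ and then $1$.

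If $t^*>t_1$, the same argument covers $\sigma\le\sigma_1:=t^*-t_1$. It remains to treat $\sigma=\sigma_1+r$ with $r>0$. Put $S_1=S(\sigma_1)$, so that $S(\sigma)=S_1+s_1r$. By (\ref{eq:foc}),
\begin{equation}\label{eq:avg}
S_1/\sigma_1\le s(t^*-)\le\pi/w .
\end{equation}
If $s_1\le S_1/\sigma_1$, then $S(\sigma)\le\sigma\pi/w$, and $F(\sigma)\le0$.

Now let $s_1>S_1/\sigma_1$. We have $\pi(t_1)\ge s_1w(t_1)$. This follows from the minimality of $t^*$ if $t_1>t_0$, and from $w(t_1)\le0<\pi(t_1)$ otherwise. Substituting $\pi(t_1)=\pi+S_1$ and $w(t_1)=w-(\sigma_1+S_1)/2$ gives
\[
s_1(w-\sigma_1/2)-S_1/2-\pi\le S_1(1+s_1)/2\le S_1 .
\]
Also $F(\sigma_1)\le-S_1\sigma_1/2$ by (\ref{eq:avg}). Therefore
\begin{align*}
F(\sigma)&=F(\sigma_1)+r\Big[s_1\Big(w-\frac{\sigma_1}2\Big)-\frac{S_1}2-\pi\Big]-\frac{s_1r^2}2\\
&\le-\frac{S_1\sigma_1}2+rS_1-\frac{S_1r^2}{2\sigma_1}=-\frac{S_1}{2\sigma_1}(\sigma_1-r)^2\le0 .
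\end{align*}
So the second WSP cannot gain either. \hfill\IEEEQED

\end{document}
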